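\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\K}{\mathcal{K}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\XXX}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sep}{\pi_{\mathrm{sep}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\III}{\mathbb{I}}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Insuring against loss of evidence from several Sceptics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Forecaster is tested by $d$ Sceptics, and each of them reports the highest
  capital he has reached. We ask which increasing functions of these $d$ maxima
  one further gambler can secure. For $d=1$ the answer is the integral test of
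  Dawid et al. We give an integral test along rays that reduces to theirs for
  $d=1$, is necessary for every $d$, and is sufficient up to the factor
  $\frac{e}{e-1}(1+\ln d)$. This factor is asymptotically sharp, including its
  constant. We also show that adaptive selling at record highs secures every
  achievable function exactly, and that calibrating the Sceptics one by one
  loses a factor of $(4+o(1))d/\ln d$ in the worst case.
\end{abstract}

\section{Introduction}

A gambler who starts with one unit, never risks debt, and grows rich by betting
against a sequence of forecasts has evidence that the forecasts are poor
\cite{SV}. Forecasts can be poor in many ways, so it is natural to employ several
such Sceptics, with capitals $\K^1_n,\dots,\K^d_n$ at time $n$. Their fortunes may
peak at different times, and there may be no moment at which all the evidence they
have found is on display.

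Let $\K^*_n$ be the vector of their running maxima. We study the increasing
functions $F$ of $d$ variables for which one more gambler, who also starts with
one unit, can keep his capital $\K'_n$ above $F$:
\begin{equation}\label{eq:goal}
  \K'_n\ge F(\K^*_n)\quad\text{for all }n.
\end{equation}
The main theorem of Dawid, de Rooij, Shafer, Shen, Vereshchagin, and Vovk
\cite{D} says that for $d=1$ this is possible exactly when
\begin{equation}\label{eq:one}
  \int_1^\infty\frac{F(y)}{y^2}\,\dd y\le1 .
\end{equation}
Our main result, Theorem~\ref{thm:ray}, extends this test to all $d$ and all
increasing $F$. If \eqref{eq:goal} can be achieved, some probability vector $w$
satisfies
\begin{equation}\label{eq:ray}
  \int_1^\infty\frac{F(rx)}{r^2}\,\dd r\le w\cdot x
  \quad\text{for all }x\in[1,\infty)^d .
\end{equation}
Conversely, under \eqref{eq:ray} an explicit strategy achieves \eqref{eq:goal}
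with $F$ divided by $\frac{e}{e-1}(1+\ln d)$. No division is needed for $d=1$,
and the constant $\frac{e}{e-1}$ is optimal as $d\to\infty$. Before that,
Theorem~\ref{thm:exact} gives an exact but less explicit description of the
achievable functions.

One could instead apply \eqref{eq:one} to each Sceptic and take a weighted average
of the results. Theorem~\ref{thm:sep} determines what this costs: even with the
best choice of the functions and weights, it needs $(4+o(1))d/\ln d$ times the
necessary initial capital for the worst $F$.

The measure-theoretic form of \eqref{eq:one} is in \cite{SSVV}. For a single
Sceptic the result has been extended to guarantees that involve the current
capital \cite{lookback} or an upcrossing \cite{KV}, and to changes of filtration
\cite{CR}. Averaging separately calibrated values underlies the merging of
arbitrarily dependent p-values \cite{VWW}, and separate calibration of running
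maxima is used for multiple testing in \cite{carefree}. The work closest to ours
is by Tavyrikov, Goeman, and de Heide \cite{TGH}, who show that a common
filtration restricts the joint law of the maxima. They bound the tails of several
statistics of the maxima by means of adaptive stopping rules, and prove that
Simes' test needs a correction asymptotic to $\ln\ln d$ rather than $\ln d$. In
our terms, this gives a function for which separate calibration loses a factor of
about $\ln d/\ln\ln d$. We treat all increasing functions, and the worst loss
turns out to be almost linear in $d$.

Several of our tools are borrowed. The duality in part~1 of
Theorem~\ref{thm:exact} is a case of the standard concave-envelope method (see
\cite{BN}). The selling rules in part~2 are of the kind used in \cite{TGH}, and
are adaptive versions of the stop-and-combine strategies of \cite{D}; our point is
that they always suffice. The strategy in Theorem~\ref{thm:ray} combines the
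strategy of \cite{D} with a Lipschitz envelope and the logarithmic hedge from the
pathwise proof of Doob's $L\log L$ inequality \cite{ABPST}. The ladder martingale
that serves as a building block in its sharpness proof also appears in \cite{TGH}.

Inequalities, maxima $\vee$, and minima $\wedge$ of vectors are taken
coordinatewise, and $F$ is \emph{increasing} if $x\le y$ implies $F(x)\le F(y)$.
Such functions are Lebesgue measurable. We write $\one:=(1,\dots,1)$ and, for
$x\ge0$, $|x|:=\sum_ix_i$ and $\bar x:=|x|/d$. The Euclidean norm is $\|x\|$. The
entropy of a probability vector is $\Ent(w):=\sum_iw_i\ln(1/w_i)\le\ln d$.
Finally, $H_m:=\sum_{k=1}^m1/k$, and $\III$ denotes an indicator.

\section{Calibrating several Sceptics together}

As in \cite{D}, Reality's moves lie in a set $\XXX$ with at least two elements,
and a forecast is an \emph{outer probability content}: a functional $\EEE$ on the
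functions $\XXX\to[-\infty,\infty]$ that is monotone, positively homogeneous, and
subadditive, and satisfies $\EEE(c)=c$ for real constants $c$. Ordinary
expectations may be used instead, with gambles required to be measurable.

\begin{quote}
\textbf{Protocol 1} (competing with $d$ Sceptics).

Set $\K_0:=\one$ and $\K'_0:=1$. For $n=1,2,\dots$:
\begin{itemize}
\item Forecaster announces an outer probability content $\EEE_n$.
\item Each Sceptic $i$ announces $f^i_n:\XXX\to[0,\infty)$ with
  $\EEE_n(f^i_n)\le\K^i_{n-1}$.
\item Rival Sceptic announces $f'_n:\XXX\to[0,\infty]$ with
  $\EEE_n(f'_n)\le\K'_{n-1}$.
\item Reality announces $\omega_n\in\XXX$.
\item $\K^i_n:=f^i_n(\omega_n)$ for all $i$, and $\K'_n:=f'_n(\omega_n)$.
\end{itemize}
\end{quote}

Here $\K_n$ and $f_n$ are vectors with $d$ coordinates, and
$\K^*_n:=\K_0\vee\dots\vee\K_n$. We take the Sceptics' gambles to be finite, so
that $F$ needs no values at infinity. For a number $c\ge0$ and a vector $h\ge0$,
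the properties of $\EEE_n$ give
\begin{equation}\label{eq:legal}
  \EEE_n(c+h\cdot f_n)\le c+h\cdot\K_{n-1}.
\end{equation}
Thus Rival Sceptic may hold cash $c$ and $h_i$ shares of Sceptic $i$, as long as
his capital covers their current value.

From now on $F:[1,\infty)^d\to[0,\infty)$ is increasing. Extending the terminology
of \cite{D}, we call $F$ a \emph{capital calibrator} if Rival Sceptic has a
strategy that ensures \eqref{eq:goal}. It is \emph{admissible} if no other capital
calibrator is everywhere at least as large.

A \emph{selling rule} starts with cash $c_0\ge0$ and shares $h_0\ge0$, where
$c_0+|h_0|\le1$, and plays $f'_n:=c_{n-1}+h_{n-1}\cdot f_n$. After step $n$ it
sells a vector $u_n$ of shares, $0\le u_n\le h_{n-1}$, so that
\[
  h_n:=h_{n-1}-u_n,\qquad c_n:=c_{n-1}+u_n\cdot\K_n .
\]
We require that $u_n$ depend only on $\K^*_1,\dots,\K^*_n$, and that shares of a
Sceptic be sold only when his running maximum has just strictly increased. By
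\eqref{eq:legal}, a selling rule is a legal strategy.

A \emph{simple martingale} $M$ is a $[0,\infty)^d$-valued martingale with finitely
many steps on a finite probability space. Its running maximum is $M^*_t$, and its
overall maximum is $M^*$. Define the \emph{price} of $F$ by
\[
  \pi(F):=\sup\{\E F(M^*):M\text{ is a simple martingale},\ M_0=\one\}.
\]

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item $F$ is a capital calibrator if and only if $\pi(F)\le1$.
\item $F$ is a capital calibrator if and only if some selling rule ensures
  $c_n\ge F(\K^*_n)$ for all $n$.
\item Every capital calibrator lies below an admissible one.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F$ be a capital calibrator and $M$ a simple martingale starting from $\one$.
By revealing the outcome of each step through a series of yes/no questions, we
can make all steps binary, and this can only increase $M^*$. Code the answers by
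two points of $\XXX$. Let Forecaster announce their conditional probabilities, let
the Sceptics play so that $\K=M$, and let Reality draw the answers at random. Then
$\K'$ is a supermartingale, whence $\E F(M^*)\le1$.

Now suppose only that $\pi(F)<\infty$. For $x\ge0$ and $s\ge\one$ put
\[
  V(x,s):=\sup\{\E F(s\vee M^*):M\text{ is a simple martingale},\ M_0=x\}.
\]
This function increases in $s$. It increases in $x$, since we can add a constant
vector to $M$. It is concave in $x$, since we can use a first step to split $x$
into two points. Also $V(x,s)=V(x,s\vee x)\ge F(s)$. The nonnegative concave
function $V(\cdot,\one)$ is finite at the interior point $\one$, so it is finite
everywhere and has a supporting hyperplane at $\one$:
\begin{equation}\label{eq:support}
  V(x,\one)\le c_0+h_0\cdot x\quad\text{for all }x\ge0,
  \qquad c_0+|h_0|=\pi(F).
\end{equation}
Since $V\ge0$, we have $c_0\ge0$ and $h_0\ge0$. Moreover,
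$V(x,s)\le V(x\vee s,\one)<\infty$.

Say that $(c,h)$ \emph{covers} $s$ if $V(x,s)\le c+h\cdot x$ for all $x\ge0$.
Taking $x=0$ shows that then $c\ge F(s)$. We claim that covering can be maintained
by selling. Let $(c,h)$ cover $s$, and let the running maximum move from $s$ to
$s'$. Put $I:=\{i:s'_i>s_i\}$, so that Sceptic $i\in I$ now has capital $s'_i$.
Let $U$ be the box of all $u$ with $0\le u\le h$ and $u_i=0$ for $i\notin I$, and
set
\[
  \phi(u,x):=c+u\cdot s'+(h-u)\cdot x-V(x,s').
\]
Given $x$, obtain $x'$ by replacing $x_i$ with $x_i\vee s'_i$ for $i\in I$. Then
$s\vee x'\ge s'$, so
\[
  V(x,s')\le V(x',s\vee x')=V(x',s)\le c+h\cdot x' .
\]
Therefore $\max_{u\in U}\phi(u,x)=c+h\cdot x'-V(x,s')\ge0$. The function $\phi$ is
affine in $u$ on a compact convex set and convex in $x$, so the minimax theorem
\cite{Fan} gives $\max_u\inf_x\phi=\inf_x\max_u\phi\ge0$. For a maximizing $u$,
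the pair $(c+u\cdot s',h-u)$ covers $s'$, as claimed. When $\pi(F)\le1$, we start
from \eqref{eq:support} and obtain a selling rule with $c_n\ge F(\K^*_n)$. Every
selling rule has $\K'_n\ge c_n$, so parts 1 and 2 are proved.

For part 3, note that a capital calibrator satisfies $F(y)\le t:=\max_iy_i$, since
a martingale can jump from $\one$ to $t\one$ with probability $1/t$. Hence the
pointwise supremum of a chain of capital calibrators is finite. Its price is at
most $1$, because each $\E F(M^*)$ involves only finitely many values of $F$. Now
apply Zorn's lemma.
\end{proof}

By scaling, $\pi(F)$ is the least initial capital from which \eqref{eq:goal} can
be ensured.

\section{Integrating along rays}

The price is a supremum over all martingales, and we would like to replace it by
ordinary integrals. Let
\[
  \rho(F):=\inf\{|w|:w\ge0\text{ satisfies \eqref{eq:ray}}\},
\]
with $\inf\emptyset:=\infty$. For $d=1$ the left-hand side of \eqref{eq:ray}
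equals $x\int_x^\infty F(y)y^{-2}\dd y$, so $\rho(F)$ is the integral in
\eqref{eq:one}. In the next two theorems, suprema are over the increasing
functions of $d$ variables with $0<\pi(F)<\infty$.

\begin{theorem}\label{thm:ray}
\begin{enumerate}
\item For every increasing $F$,
  \begin{equation}\label{eq:sandwich}
    \rho(F)\le\pi(F)\le\frac{e}{e-1}(1+\ln d)\,\rho(F),
  \end{equation}
  and $\pi(F)=\rho(F)$ if $d=1$.
\item More precisely, if \eqref{eq:ray} holds for a probability vector $w$ with
  nonzero coordinates, then
  \begin{equation}\label{eq:entropy}
    \pi(F)\le\frac{a}{a-1}\bigl(\ln a+\Ent(w)\bigr)
    \quad\text{for all }a\in(1,e].
  \end{equation}
\item As $d\to\infty$,
  \[
    \sup_F\frac{\pi(F)}{\rho(F)}=\Bigl(\frac{e}{e-1}+o(1)\Bigr)\ln d .
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
We start with $\rho(F)\le\pi(F)$, assuming $\pi(F)<\infty$. For a grid
$1=r_0<\dots<r_n$, let $R$ take values in the grid with $\Prob(R\ge r_k)=1/r_k$.
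For $x\ge0$, the process $r_k\III_{\{R\ge r_k\}}x$ is a simple martingale that
starts from $x$ and has maximum $Rx$. Refining and extending the grid, and using
\eqref{eq:support}, we get
\begin{equation}\label{eq:radial}
  \int_1^\infty\frac{F((rx)\vee\one)}{r^2}\,\dd r
  \le V(x,\one)\le c_0+h_0\cdot x .
\end{equation}
For $x\ge\one$ we have $c_0\le c_0x_1$, so $\rho(F)\le c_0+|h_0|=\pi(F)$.

Next we prove part 2. Put $\lambda:=a/(a-1)$ and $\kappa:=\lambda\ln a\le\lambda$,
and define
\begin{equation}\label{eq:envelope}
  G(y):=\sup_{z\ge0}\bigl(F(y+z)-\lambda\,w\cdot z\bigr),\qquad y\ge\one .
\end{equation}
This is finite, because \eqref{eq:ray} implies $F(y)\le w\cdot y$. The function
$G$ is increasing, $G\ge F$, and
\begin{equation}\label{eq:lip}
  G(y+z)\le G(y)+\lambda\,w\cdot z\quad\text{for }z\ge0 .
\end{equation}

Rival Sceptic keeps track of a number and a vector,
\[
  R_n:=\max_{t\le n}w\cdot\K_t,\qquad X_n:=\max_{t\le n}\frac{\K_t}{R_t}.
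\]
The $i$th coordinate of $X_n$ lies in $[1,1/w_i]$, and $\K^*_n\le R_nX_n$. For
such pairs $(R,X)$ and for $y\ge0$, define
\begin{align*}
  D(R,X)&:=\kappa+\lambda(w\cdot X-1)
     -\int_1^\infty\frac{G((r\wedge R)X)}{r^2}\,\dd r,\\
  \Psi(y;R,X)&:=G(RX)+D(R,X)\,w\cdot y
     +\lambda\sum_{i=1}^dw_iy_i\ln\frac1{w_iX_i}.
\end{align*}
By Lemma~\ref{lem:envelope} below, the integral is at most $\kappa\,w\cdot X$, so
\[
  D(R,X)\ge(\lambda-\kappa)(w\cdot X-1)\ge0 .
\]
Hence $\Psi$ is affine in $y$ with nonnegative coefficients, and
$\Psi(\K_n;R_n,X_n)\ge F(\K^*_n)$. Its initial value is
$\Psi(\one;1,\one)=\kappa+\lambda\Ent(w)$, the right-hand side of
\eqref{eq:entropy}. Give Rival Sceptic this initial capital and let him play
\[
  f'_n:=\Psi(f_n;R_{n-1},X_{n-1}).
\]
By \eqref{eq:legal} and induction, his moves are legal and
$\K'_n\ge\Psi(\K_n;R_n,X_n)$, provided that
\begin{equation}\label{eq:update}
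  \Psi(y;R',X')\le\Psi(y;R',X)\le\Psi(y;R,X)
\end{equation}
whenever $R'=R\vee(w\cdot y)$ and $X'=X\vee(y/R')$.

For the second inequality in \eqref{eq:update} we may assume $R'=w\cdot y>R$.
Passing from $R$ to $R'$ raises the first term of $\Psi$ by $G(R'X)-G(RX)$. It
lowers $D$ by at least this amount divided by $R'$, as the range $r\ge R'$ of the
integral shows. So $\Psi$ does not increase.

For the first inequality put $\delta:=\lambda\,w\cdot(X'-X)$ and
$\Delta:=G(R'X')-G(R'X)$. Again from the range $r\ge R'$, we see that $D$ rises by
at most $\delta-\Delta/R'$, a nonnegative number by \eqref{eq:lip}. Since
$w\cdot y\le R'$, the first two terms of $\Psi$ together rise by at most
\[
  \Delta+R'(\delta-\Delta/R')=R'\delta .
\]
If $X'_i>X_i$, then $y_i=R'X'_i$. So the third term falls by
\[
  \lambda R'\sum_iw_iX'_i\ln\frac{X'_i}{X_i}
  \ge\lambda R'\sum_iw_i(X'_i-X_i)=R'\delta .
\]
This proves \eqref{eq:update}, and hence part 2.

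Any $w$ satisfying \eqref{eq:ray} can be given nonzero coordinates by an
arbitrarily small increase, and then normalized by rescaling $F$. Thus $a=e$ gives
the upper bound in \eqref{eq:sandwich}. For $d=1$ the entropy vanishes, and
$a\downarrow1$ gives $\pi(F)\le\rho(F)$. Part 1 is proved.

It remains to construct the example for part 3. Fix $\epsilon\in(0,1)$, and let
$d$ be large. Put $m_1:=m:=\lfloor d/\ln^2d\rfloor$ and
$m_{j+1}:=\lfloor m_j/(1+\epsilon)\rfloor$. Let $J=O(\ln d)$ be the last index
with $m_J\ge1$, and put $\alpha_j:=1-m_{j+1}/m_j$ for $j\le J$. Every integer
$k\in(m_{j+1},m_j]$ satisfies $k\le m_j<(1+\epsilon)k$, so
\begin{equation}\label{eq:alpha}
  \frac{H_m}{1+\epsilon}\le\sum_{j=1}^J\alpha_j\le H_m .
\end{equation}
Choose disjoint groups $A,B_1,\dots,B_J$ of $m$ Sceptics each. Let $R$ be the
random variable from the start of the proof, on a grid that contains
$e^0,e^1,\dots,e^J$ and ends at $e^J$. Put
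\[
  W_j:=\alpha_j(e^j-R)\III_{\{e^{j-1}\le R<e^j\}} .
\]
As $\int_{e^{j-1}}^{e^j}(e^j-r)r^{-2}\dd r=e-2$, a fine enough grid gives
$0<\E W_j\le(e-2+\epsilon)\alpha_j$ for all $j$. Write $y_{(k)}$ for the $k$th
largest of the $y_i$, $i\in A$, and define
\[
  g_j(y):=\frac1m\sum_{k=m_{j+1}+1}^{m_j}y_{(k)}
     +\frac{\E W_j}{mH_m}\sum_{i\in B_j}y_i,
  \qquad
  F(y):=\sum_{j=1}^J\alpha_je^j\III_{\{g_j(y)\ge\alpha_je^j\}} .
\]
Each $g_j$ is increasing and homogeneous of degree one, so the left-hand side of
\eqref{eq:ray} is at most $\sum_jg_j(x)$. This sum is a linear function of $x$.
Adding its coefficients and using \eqref{eq:alpha}, we obtain
\begin{equation}\label{eq:rho-example}
  \rho(F)\le1+\sum_j\frac{\E W_j}{H_m}\le e-1+\epsilon .
\end{equation}

To bound $\pi(F)$ from below, order each group uniformly at random, independently
of $R$ and of the other groups. For a given group, let $L^{(k)}$ be the vector
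equal to $m/k$ on its first $k$ members and to $0$ on the others. The
\emph{ladder} $L^{(m)},L^{(m-1)},\dots,L^{(1)}$ is a martingale in its own
filtration. Its coordinates start from $1$, and their maxima add up to $mH_m$.

Information is revealed in the following order. In stage $j=1,\dots,J$ we first
reveal the vector $L_A^{(m_j)}$ of group $A$. We then reveal whether $R\ge r$, for
each grid point $r\in(e^{j-1},e^j]$ in increasing order. After stage $J$ we reveal
the ladders of $B_1,\dots,B_J$ step by step. Define $M$ as follows:
\begin{itemize}
\item on $A$ it is $r\III_{\{R\ge r\}}L_A^{(m_j)}$, with the latest $r$ and $j$
  (initially $r=j=1$);
\item on $B_j$ it is the current vector of the ladder of $B_j$, multiplied by the
  current conditional expectation of $W_j/\E W_j$;
\item the remaining coordinates stay at $1$.
\end{itemize}
By independence, $M$ is a simple martingale starting from $\one$.

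Suppose $R\ge e^{j-1}$. During stage $j$, at least $m_j$ members of $A$ reach the
level $(R\wedge e^j)m/m_j$, so the first term of $g_j(M^*)$ is at least
$\alpha_j(R\wedge e^j)$. The ladder of $B_j$ starts when $W_j$ is already known,
so the second term is at least $W_j$. Together they give
$g_j(M^*)\ge\alpha_je^j$. Therefore
\[
  \pi(F)\ge\sum_j\alpha_je^j\Prob(R\ge e^{j-1})
  =e\sum_j\alpha_j\ge\frac{eH_m}{1+\epsilon}.
\]
Since $H_m\sim\ln d$ and $\epsilon$ is arbitrary, part 3 follows from this bound,
\eqref{eq:rho-example}, and \eqref{eq:sandwich}.
\end{proof}

We still have to show that taking the envelope has a controlled effect on the
integrals along rays.

\begin{lemma}\label{lem:envelope}
Suppose that $F$ and $w$ satisfy \eqref{eq:ray}, that $a>1$, and that
$\lambda=a/(a-1)$. Then the function $G$ in \eqref{eq:envelope} satisfies
\[
  \int_1^\infty\frac{G(rx)}{r^2}\,\dd r\le(\lambda\ln a)\,w\cdot x
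  \quad\text{for all }x\ge\one .
\]
\end{lemma}

\begin{proof}
Fix $u\in[1,a)$ and put $r_k:=ua^k$. Take any vectors $z_0,\dots,z_n\ge0$ and set
$x':=x+\sum_{k=0}^nz_k/r_k$. For $k\le n$ and $r\in[r_k,r_{k+1})$ we have
$rx'\ge r_kx+z_k$, and the integral of $r^{-2}$ over this interval is
$1/(\lambda r_k)$. So \eqref{eq:ray} at $x'$ gives
\[
  \sum_{k=0}^n\frac{F(r_kx+z_k)}{\lambda r_k}
  \le w\cdot x+\sum_{k=0}^n\frac{w\cdot z_k}{r_k}.
\]
Move the last sum to the left, take the supremum over each $z_k$, and let
$n\to\infty$. This yields $\sum_{k\ge0}G(r_kx)/r_k\le\lambda\,w\cdot x$. Now
integrate with respect to $\dd u/u$ over $[1,a)$.
\end{proof}

\section{Calibrating each Sceptic separately}

Suppose Rival Sceptic divides his money into $d$ accounts and runs a strategy of
\cite{D} for Sceptic $i$ in account $i$. The capital he needs in order to
guarantee $F$ in this way is
\[
  \sep(F):=\inf\biggl\{\sum_{i=1}^d\int_1^\infty\frac{F_i(u)}{u^2}\,\dd u:
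  F(y)\le\sum_{i=1}^dF_i(y_i)\text{ for all }y\biggr\},
\]
where the $F_i:[1,\infty)\to[0,\infty)$ are increasing. Clearly
$\pi(F)\le\sep(F)$.

\begin{theorem}\label{thm:sep}
As $d\to\infty$,
\[
  \sup_F\frac{\sep(F)}{\pi(F)}=(4+o(1))\frac{d}{\ln d}.
\]
\end{theorem}

\begin{proof}
We prove the upper bound first. Let $R,\xi_1,\dots,\xi_d$ be independent, with
$\Prob(R\ge u)=u^{-1}$ and $\Prob(\xi_i\ge u)=u^{-2}$ for $u\ge1$. Put
$Y:=(R\xi/2)\vee\one$. Since $\E\xi_i=2$, averaging \eqref{eq:radial} over
$x=\xi/2$ gives $\E F(Y)\le\pi(F)$. It suffices to show that
\begin{equation}\label{eq:sets}
  \sep(\III_A)\le(4+o(1))\frac d{\ln d}\Prob(Y\in A),
\end{equation}
uniformly over the nonempty sets $A\subseteq[1,\infty)^d$ with increasing
indicator. Indeed, $\sep$ is monotone, positively homogeneous, and countably
subadditive, and
\[
  F\le\delta\sum_{k\ge0}\III_{\{F>k\delta\}}\le F+\delta
  \quad\text{for every }\delta>0 .
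\]

Fix $\epsilon\in(0,1/2)$ and let $p:=\Prob(Y\in A)>0$. If $p>1-\epsilon$, then
$\sep(\III_A)\le1\le2p$, which is enough. Otherwise put
$t:=(1-\epsilon)/(2p)\ge1/2$, and let $E$ be the event that $t\xi\ge v$ for some
$v\in A$. If $E$ occurs and $R\ge2t$, then $Y\in A$. Hence
$\Prob(E)\le2tp=1-\epsilon$.

For $v\in A$ let $S(v):=\{i:v_i>t\}$. The event $\{t\xi\ge v\}$ depends only on
the $\xi_i$ with $i\in S(v)$, and has probability $\prod_{i\in S(v)}(t/v_i)^2$.
In particular, $S(v)$ is nonempty. Put
\[
  \psi(u):=\frac{2\ln^+(e^\epsilon u/t)}{(1-\epsilon)\ln d},
  \qquad\text{where }\ln^+:=0\vee\ln,
\]
and call $v\in A$ \emph{light} if $\sum_i\psi(v_i)\le1$. For light $v$ we have
$\Prob(t\xi\ge v)\ge d^{\epsilon-1}$, and $S(v)$ has at most
$(\ln d)/(2\epsilon)$ elements.

Take a maximal family of light vectors whose sets $S(v)$ are pairwise disjoint.
If it has $k$ members, independence gives
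$\epsilon\le1-\Prob(E)\le(1-d^{\epsilon-1})^k$, so
$k\le d^{1-\epsilon}\ln(1/\epsilon)$. The union $S$ of these sets therefore has
$o(d/\ln d)$ elements, uniformly in $A$. By maximality, every light $v$ has
$v_i>t$ for some $i\in S$. Consequently
\[
  \III_A(y)\le\sum_{i=1}^d\psi(y_i)+\sum_{i\in S}\III_{\{y_i>t\}} .
\]
For every $s>0$, both $\int_1^\infty\ln^+(u/s)u^{-2}\dd u$ and
$\int_1^\infty\III_{\{u>s\}}u^{-2}\dd u$ are at most $1/s$. Thus
\[
  \sep(\III_A)
  \le\frac1t\Bigl(\frac{2e^\epsilon}{1-\epsilon}+o(1)\Bigr)\frac d{\ln d}
  =p\Bigl(\frac{4e^\epsilon}{(1-\epsilon)^2}+o(1)\Bigr)\frac d{\ln d}.
\]
As $\epsilon$ is arbitrary, \eqref{eq:sets} follows.

For the lower bound we reward different patterns of maxima at different scales.
For a bijection $\varphi:\mathbb Z/d\mathbb Z\to\{1,\dots,d\}$ put
\begin{equation}\label{eq:pattern}
  g_\varphi(x):=\max_{b\in\mathbb Z/d\mathbb Z}\ \min_{1\le k\le d}
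  k\,x_{\varphi(b+k)},\qquad x\ge0 .
\end{equation}
Let $\varphi_1,\varphi_2,\dots$ run through all the bijections with period $d!$,
and write $g_j:=g_{\varphi_j}$. For $T>d$ define
\begin{equation}\label{eq:Fn}
  F^{(n)}(y):=\sum_{j=1}^nT^j\III_{\{g_j(y)\ge T^j\}} .
\end{equation}

Let $y^{j,b}$ be the point whose coordinate $\varphi_j(b+k)$ equals $T^j/k$, for
$k=1,\dots,d$. Let the measure $\mu$ put mass $T^{-j}$ at $y^{j,b}$, for every
$j\le n$ and every $b$. Since $g_j(y^{j,b})\ge T^j$, we have
$\int F^{(n)}\dd\mu\ge nd$.

Fix a coordinate $i$ and a level $s\ge1$. For given $j$, the number of $b$ with
$y^{j,b}_i\ge s$ is at most $d\wedge(T^j/s)$, and is zero if $T^j<s$. Use the
bound $T^j/s$ for the first $j$ with $T^j\ge s$, and the bound $d$ for all later
$j$. This gives
\[
  \mu\{y:y_i\ge s\}\le\frac Cs,\qquad C:=1+\frac d{T-1}.
\]
So $\int F_i(y_i)\,\mu(\dd y)\le C\int_1^\infty F_i(u)u^{-2}\dd u$ for all
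increasing $F_i\ge0$, and therefore $\sep(F^{(n)})\ge nd/C$.

By Lemma~\ref{lem:pattern} below, the average of $g_j(x)$ over a period is at most
$\gamma\bar x$, where $\gamma=(\frac14+o(1))\ln d$. By Lemma~\ref{lem:scales}, we
can make $\pi(F^{(n)})\le(\gamma+1)n$ and $C\le1+1/d$ by taking first $T$ and then
$n$ large. The ratio $\sep(F^{(n)})/\pi(F^{(n)})$ is then at least
$(4-o(1))d/\ln d$.
\end{proof}

Two lemmas complete the argument. The first says that no single direction $x$
suits many of the patterns.

\begin{lemma}\label{lem:pattern}
If $\varphi$ in \eqref{eq:pattern} is uniformly random, then, uniformly in
$x\ge0$,
\[
  \E g_\varphi(x)\le\bigl(\tfrac14\ln d+\ln\ln d+O(1)\bigr)\bar x
  \quad\text{as }d\to\infty .
\]
\end{lemma}

\begin{proof}
We may assume $\bar x=1$. Let $\ell\ge1$ be an integer with $\ell(\ell+1)\le d$,
and let $q_k$ be the fraction of the coordinates of $x$ that are at least
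$\ell/(2k)$. These sets of coordinates grow with $k$, so for each $b$
\[
  \Prob\Bigl(\min_kk\,x_{\varphi(b+k)}\ge\frac\ell2\Bigr)
  =\prod_{k=1}^d\frac{(dq_k-k+1)\vee0}{d-k+1}\le\prod_{k=1}^dq_k .
\]
Writing $\bar x$ as the integral over $u>0$ of the fraction of coordinates that
are at least $u$, we find
\[
  1\ge\sum_{k<d}q_k\Bigl(\frac\ell{2k}-\frac\ell{2(k+1)}\Bigr)+q_d\frac\ell{2d}.
\]
Equivalently, $\sum_k\beta_kq_k\le2(\ell+1)$, where
$\beta_k:=\frac{\ell(\ell+1)}{k(k+1)}$ for $k<d$ and
$\beta_d:=\frac{\ell(\ell+1)}d$.

For $k\le\ell$ we use $\ln q_k\le\beta_kq_k-1-\ln\beta_k$. For $k>\ell$ we have
$\beta_k\le1$, so $\ln q_k\le q_k-1\le\beta_k(q_k-1)$. Since
$\sum_{k>\ell}\beta_k=\ell$, summation gives
\[
  \prod_{k=1}^dq_k\le e^2\prod_{k=1}^\ell\frac1{\beta_k}
  =e^2\,\frac{\ell!\,(\ell+1)!}{\ell^\ell(\ell+1)^\ell}
  \le e^3(\ell+1)^2e^{-2\ell},
\]
where the last step uses $k!\le e\,k^{k+1/2}e^{-k}$. By the union bound over $b$,
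\[
  \Prob(g_\varphi(x)\ge\ell/2)\le e^3d(\ell+1)^2e^{-2\ell}.
\]
This is $O(\ln^{-2}d)$ at $\ell_1:=\lceil\frac12\ln d+2\ln\ln d\rceil$, and
$O(d^{-2})$ at $\ell_2:=\lceil2\ln d\rceil$. As $g_\varphi(x)\le\max_ix_i\le d$,
we conclude that
\[
  \E g_\varphi(x)\le\frac{\ell_1}2+\frac{\ell_2}2\,O(\ln^{-2}d)+d\,O(d^{-2}).
  \qedhere
\]
\end{proof}

The second lemma says that the Sceptics cannot keep changing direction to suit
each new scale.

\begin{lemma}\label{lem:scales}
Let $g_1,g_2,\ldots:[0,\infty)^d\to[0,\infty)$ be increasing, Lipschitz, and
homogeneous of degree one. Suppose that the sequence has period $J$ and that
$J^{-1}\sum_{j=1}^Jg_j(x)\le\gamma\bar x$ for all $x$. Let $\epsilon>0$. For every
sufficiently large $T$, the functions \eqref{eq:Fn} satisfy
$\pi(F^{(n)})\le(\gamma+\epsilon)n$ for all sufficiently large multiples $n$
of $J$.
\end{lemma}

\begin{proof}
Choose $L$ so that $L-1$ is a Lipschitz constant for all $g_j$ in the maximum
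norm. Take $0<\eta<1/(Ld)$ and $T\ge\eta^{-2}$. Replace each $g_j(x)$ by
$g_j(x)+\eta\bar x$. This increases $F^{(n)}$ and changes $\gamma$ to
$\gamma+\eta$, and the new functions are $L$-Lipschitz.

Let $M$ be a simple martingale starting from $\one$, kept constant after its last
step. Put $N_t:=\bar M_t$, and let $Q$ be the probability measure with density
$N_\infty$. Under $Q$, the direction $Z_t:=M_t/N_t$ is a martingale with
$\bar Z_t=1$, and so $\|Z_t\|\le d$. Define stopping times, possibly infinite, by
\begin{align*}
  \sigma_j&:=\inf\{t:N_t\ge\eta T^j\},\\
  \tau_j&:=\inf\{t:g_j(M^*_t)\ge T^j\},\\
  \theta_j&:=\inf\{t\ge\sigma_j:N_t\ge\eta T^j
     \text{ and }\|Z_t-Z_{\sigma_j}\|>\eta\}.
\end{align*}
Then $\E F^{(n)}(M^*)=\sum_{j\le n}T^j\Prob(\tau_j<\infty)$. Also
$\tau_j\le\sigma_{j+1}$, because $g_j(M^*_t)\ge\eta N_t$ and $\eta^2T\ge1$. The
$\sigma_j$ increase, so orthogonality of martingale increments gives
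\begin{equation}\label{eq:energy}
  \sum_jv_j\le d^2,\qquad v_j:=\E_Q\|Z_{\sigma_{j+1}}-Z_{\sigma_j}\|^2 .
\end{equation}
We split $\{\tau_j<\infty\}$ into two events.

If $\theta_j\le\tau_j<\infty$, then $\theta_j$ is finite and at most
$\sigma_{j+1}$, and $N_{\theta_j}\ge\eta T^j$. Changing measure at $\theta_j$ and
applying Doob's inequality, we get
\begin{equation}\label{eq:turn}
  T^j\Prob(\theta_j\le\tau_j<\infty)
  \le\eta^{-1}Q(\theta_j<\infty,\ \theta_j\le\sigma_{j+1})\le\eta^{-3}v_j .
\end{equation}

If $\tau_j<\theta_j$, then at each time $t\le\tau_j$ either
$M_t\le d\eta T^j\one$, or else $t\ge\sigma_j$ and
$M_t\le N_t(Z_{\sigma_j}+\eta\one)$. The first alternative cannot hold throughout,
since it would give $g_j(M^*_{\tau_j})\le Ld\eta T^j<T^j$. So $\sigma_j<\infty$
and
\[
  T^j\le g_j(M^*_{\tau_j})
  \le\bigl(g_j(Z_{\sigma_j})+L\eta\bigr)\max_{t\ge\sigma_j}N_t+Ld\eta T^j .
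\]
Apply the maximal inequality for the nonnegative martingale $N$, conditionally on
the past at $\sigma_j$, and then change measure at $\sigma_j$. The result is
\begin{equation}\label{eq:straight}
  T^j\Prob(\tau_j<\theta_j)
  \le\frac{\E_Qg_j(Z_{\sigma_j})+L\eta}{1-Ld\eta}.
\end{equation}

Divide $1,\dots,n$ into consecutive blocks of length $J$, and let $j'$ be the
first index of the block containing $j$. By assumption,
$\sum_{j\le n}g_j(Z_{\sigma_{j'}})\le(\gamma+\eta)n$. By orthogonality and
\eqref{eq:energy},
$\sum_{j\le n}\E_Q\|Z_{\sigma_j}-Z_{\sigma_{j'}}\|^2\le Jd^2$. The
Cauchy--Schwarz inequality now gives
\[
  \sum_{j\le n}\E_Qg_j(Z_{\sigma_j})\le(\gamma+\eta)n+Ld\sqrt{nJ}.
\]
Summing \eqref{eq:turn} and \eqref{eq:straight} over $j$, and taking the supremum
over $M$, we obtain
\[
  \pi(F^{(n)})\le
  \frac{(\gamma+\eta+L\eta)n+Ld\sqrt{nJ}}{1-Ld\eta}+\frac{d^2}{\eta^3}.
\]
Choose $\eta$ small and then $n$ large.
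\end{proof}

By Theorems \ref{thm:ray} and \ref{thm:sep}, there are functions for which every
separate calibration needs at least a constant times $d/\ln^2d$ as much capital as
the explicit strategy based on $\Psi$.

\section{Insuring against loss of pooled evidence}

Rival Sceptic may also wish to retain a fixed share of each Sceptic's current
capital. The insurance corollary of \cite{D} then takes the following form.

\begin{corollary}\label{cor:insurance}
Let $b\in[0,\infty)^d$. Rival Sceptic can ensure
$\K'_n\ge b\cdot\K_n+F(\K^*_n)$ for all $n$ if and only if $|b|+\pi(F)\le1$. In
particular, $|b|+\rho(F)\le1$ is necessary, and
$|b|+\frac e{e-1}(1+\ln d)\rho(F)\le1$ is sufficient.
\end{corollary}

\begin{proof}
If $|b|+\pi(F)\le1$, he holds the shares $b$ for ever and, alongside them, runs
the selling rule that starts from \eqref{eq:support}. Conversely, the
supermartingale argument in the proof of Theorem~\ref{thm:exact} gives
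$1\ge|b|+\E F(M^*)$ for every simple martingale starting from $\one$. The last
sentence follows from \eqref{eq:sandwich}.
\end{proof}

For example, let $g_1,\dots,g_J$ be nonnegative increasing functions, homogeneous
of degree one, with $\sum_jg_j(x)\le\bar x$. One choice is the mean itself, and
another is the $d$ order statistics, each divided by $d$. Let $F_1,\dots,F_J$ be
any capital calibrators of one variable, extended by zero to $[0,1)$. By
\eqref{eq:one}, $\int_1^\infty F_j(rg_j(x))r^{-2}\dd r\le g_j(x)$, so
$\sum_jF_j\circ g_j$ satisfies \eqref{eq:ray} with equal weights. For any
$c\in[0,1]$, Rival Sceptic can therefore ensure
\[
  \K'_n\ge c\,\bar\K_n
  +(1-c)\,\frac{1-1/e}{1+\ln d}\sum_{j=1}^JF_j\bigl(g_j(\K^*_n)\bigr).
\]
The maxima are pooled before they are calibrated, and the factor in front of the
sum depends neither on $J$ nor on the way they are pooled.

For $d\ge2$ we have no closed formula for $\pi(F)$, and no counterpart of the
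explicit description of the admissible calibrators given in \cite{D} for $d=1$.

\end{document}
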